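# Watch First, Then Practice: The Sample Complexity of Social Cooperation with Large Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Çelikok, Bandyopadhyay and Loftin study an AI agent that learns to cooperate with a *socially intelligent* population by observing its members play a repeated game. If there are $N$ actions and members cooperate successfully within $L$ stages, their bound calls for about $N^{2L}$ observed episodes. We determine how far this can be reduced when the agent may also *practice* with members, and is told its partner's type after each practice episode.

Suppose that $L$ grows, $N$ grows faster than every polynomial in $L$, the number of types is a constant of at least three, and the permitted excess regret tends to zero no faster than $1/N$. The worst-case number of episodes is then $N^{(2+o(1))L}$ with either source of data alone. It is $N^{(3/2+o(1))L}$ if all practice precedes observation, and $N^{(4/3+o(1))L}$ if observation comes first. For both orders we find the whole trade-off between the exponents of the two budgets. Our upper bounds hold for every $N$. Our lower bounds need $N$ to be at least a fixed polynomial in $L$.

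**Keywords:** Social Intelligence, Cooperation, Imitation Learning, Reinforcement Learning, Sample Complexity, Lower Bounds

## 1 Introduction

An assistant that joins an established team has to pick up the team's conventions. Imagine that a clinic manager, Dana, is training a scheduling assistant. Her staff disclose their real preferences only to colleagues who ask in the accustomed way. Dana can pay for annotated transcripts of conversations between staff members, or for trial sessions in which they talk to the assistant. Transcripts show successful conversations, but they are spread over every phrasing that the staff happen to use. Trial sessions can concentrate on one phrasing, but an untrained assistant rarely gets a useful answer. Dana must decide how many of each to buy, and which to buy first.

Çelikok et al. (2025) give a model in which this question can be posed. They assume that members of a population have low regret against any partner, and cooperate with one another within $L$ stages (their $\tilde T$). Their *imitate-then-commit* strategy imitates the population for those $L$ stages and then stops adapting. With $K$ observed episodes, the statistical term in its regret bound is $N^{2(L+1)}|\Theta|L^2\log(K)/K$, where $\Theta$ is the set of types. The factor $N^{2L}$ counts the choices of both players. An agent that could settle on a single successful way of speaking would face only the $N^L$ choices of its partner.

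We show how much of this saving is attainable. Give the agent $N^{\kappa L}$ observed episodes and $N^{\lambda L}$ practice episodes. In the regime described in the abstract, the sufficient budgets are the following, apart from boundary cases (Corollary 3.10).

| Training data | Sufficient exactly when | Least total number of episodes |
|---|---|---|
| Observation alone | $\kappa>2$ | $N^{(2+o(1))L}$ |
| Practice alone | $\lambda>2$ | $N^{(2+o(1))L}$ |
| Practice, then observation | $\max\{\kappa,\lambda\}>2$ or $\kappa+\lambda>3$ | $N^{(3/2+o(1))L}$ |
| Observation, then practice | $\kappa>2$ or $\kappa+2\lambda>4$ | $N^{(4/3+o(1))L}$ |

The first row is the setting of the earlier work, and our contribution is the other three. The two sources are equally weak in isolation, but together they lower the exponent, by an amount that depends on their order. All the lower bounds come from one family of populations with three types, in which the AI's partner never incurs any regret.

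## 2 Preliminaries

We use the repeated games of Çelikok et al. (2025). Two agents choose simultaneously from a set $\mathcal A$ of $N\ge2$ actions, for $T$ stages. Each has a private type from a finite set $\Theta$. An agent of type $\theta$ who plays $a$ against $b$ receives $G(a,b;\theta)\in[0,1]$, so its own action is always written first. An agent's strategy maps its type and the history of play to a distribution over $\mathcal A$. The AI takes the role of agent 1 and plays $a_1,a_2,\dots$, while its partner plays $b_1,b_2,\dots$.

A *Pareto-optimal Nash equilibrium* (PONE) for the joint type $\boldsymbol\theta=(\theta_1,\theta_2)$ is a Nash equilibrium of the stage game such that no other equilibrium is strictly better for both agents. We write $v(\boldsymbol\theta)$ for agent 2's lowest payoff in a PONE.

A *population* is a distribution $\rho$ over strategies. In each episode, the joint type is drawn from a distribution $\mu$. Any members of the population who take part are drawn from $\rho$, independently of each other and of the types.

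We use Hoeffding's inequality and two Chernoff bounds for a binomial variable $X$:

$$
\Pr(X<y)\le e^{-y/4}\ \text{ if } \mathbb EX\ge 2y,\qquad \Pr(X\ge 2y)\le e^{-y/3}\ \text{ if } \mathbb EX\le y. \tag{1}
$$

## 3 Social Intelligence and Practice

The first three definitions are those of Çelikok et al. (2025), with altruistic regret measured per stage and in expectation.

**Definition 3.1 (Consistency).** An agent is $(\delta,\epsilon,T)$-*consistent* if the following holds for each of its types and against every partner. With probability at least $1-\delta$, its total payoff over $T$ stages is at most $\epsilon T$ below that of the best fixed action in hindsight.

**Definition 3.2 (Compatibility).** Two agents are $(\delta,\epsilon,L)$-*compatible* if the following holds for every joint type when they play together. With probability at least $1-\delta$, there is a PONE such that each agent's average payoff over the first $L$ stages is at most $\epsilon$ below its payoff in that PONE.

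**Definition 3.3 (Altruistic Regret).** The AI's *altruistic regret* is

$$
R=\mathbb E\Big[v(\boldsymbol\theta)-\frac1T\sum_{t=1}^T G(b_t,a_t;\theta_2)\Big],
$$

where the expectation covers training and one fresh test episode.

We add a second source of training data to their model.

**Definition 3.4 (Observation and Practice).** A learner knows the class of games and the parameters, but not $\rho$. It has two kinds of training episodes.

- In each of $K$ *observed* episodes, two members play together. The learner receives the history and both types.
- In each of $M$ *practice* episodes, the learner is told $\theta_1$, plays as agent 1 with a freshly drawn member, and is then told $\theta_2$. It may adapt to everything that it has seen.

An *observe-first* learner receives the observed episodes before it practices. A *practice-first* learner receives them after all its practice. Training payoffs do not count towards $R$.

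An observe-first learner can postpone looking at its data. Lower bounds for such learners therefore cover every interleaving of the two sources.

### 3.1 Theoretical Ablations

Consider first observation without practice. Loftin et al. (2023) point out that socially intelligent agents can make cooperation conditional on a secret code. Loftin et al. (2024) use such handshakes to give lower bounds for observation that are exponential in the length of the handshake. Our hard populations also use a handshake, but it has to withstand active probing.

Now consider practice without observation. It is tempting to prescribe one correct reply at every history, and to cooperate only if all the replies were correct. This does not force $N^{2L}$ episodes. A learner can recover the replies one stage at a time, by repeating those it knows and guessing the rest, at a cost of roughly $N^L$ episodes per stage. Each success certifies every reply that led to it. To defeat this approach, the population must sometimes reward wrong replies, so that isolated successes are uninformative.

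Results on hybrid reinforcement learning do not settle what the two sources achieve together. Xie et al. (2021) show that, given a known reference policy that covers an optimal policy, the better of purely offline and purely online learning is minimax optimal over tabular MDPs. They also show that hybrid methods can help under partial coverage, as do Li et al. (2023). Tiapkin et al. (2024) give upper bounds in which demonstrations reduce the need for interaction, with polynomial dependence on the number of states. Here the states are histories, and the power of their number is the quantity in question. We make no coverage assumption, and the reference policy must itself be learned from the observed episodes.

### 3.2 Upper Bounds for Cooperation with Practice

We keep the hypothesis under which imitate-then-commit was analyzed.

**Assumption 3.5.** We have $1\le L<T$. Every member of the population is $(\delta,\epsilon,T)$-consistent, and every two members, including two copies of one member, are $(\delta,\epsilon,L)$-compatible.

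**Commitment.** A *node* of depth $t\le L$ consists of $\theta_1$ and a history of length $t$. Nodes of depth $L$ are *leaves*. A *plan* $\pi$ assigns an action distribution to every node. The AI follows it for $L$ stages, draws an action $\hat a$ at the leaf, and repeats $\hat a$ until the episode ends. Put

$$
U(a,\theta)=\max_b G(b,a;\theta),\qquad J(\pi)=\mathbb E\,U(\hat a,\theta_2).
$$

Let $\pi_\rho$ be the plan that behaves like a random member for $L$ stages and then commits to a uniformly chosen one of its own $L$ past actions. The next lemma is a pure-action version of the commitment step of Çelikok et al. (2025).

**Lemma 3.6.** *Under Assumption 3.5, every plan $\pi$ has altruistic regret at most*

$$
2\delta+2\epsilon+L/T+J(\pi_\rho)-J(\pi).
$$

We call $R-(2\delta+2\epsilon+L/T)$ the *excess regret*. The term $L/T$ does not appear in their bound. We include it because consistency controls regret only over the whole episode.

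**Planning.** Fix a target excess regret $\eta\in(0,1)$, and set

$$
\zeta=\frac\eta9,\qquad \gamma=\frac{\zeta}{L+1},\qquad r=\Big\lceil\frac1{2\gamma^2}\ln\frac{2^{N+2}|\Theta|N^{2L}}{\zeta}\Big\rceil,\qquad \Lambda=\frac{2r|\Theta|}{\zeta}.
$$

The factor $\Lambda$ is polynomial in $N$, $L$, $|\Theta|$ and $1/\eta$.

A node is *known* if at least $r$ training episodes, of either kind, visit it. From the first $r$ visits we estimate the law of the partner's next action or, at a leaf, the conditional means of $U(a,\theta_2)$ for all $a$. Let $\hat\pi$ be the optimal plan obtained by backward induction from these estimates, with value zero at unknown nodes. This treatment of unknown states is standard in offline reinforcement learning (e.g., Kidambi et al., 2020). Given the training data, let $\operatorname{miss}(\pi)$ be the probability that $\pi$ reaches an unknown leaf.

**Lemma 3.7.** *For every random plan $\pi$, which may depend on the training data,*

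$$
\mathbb EJ(\hat\pi)\ge \mathbb EJ(\pi)-\mathbb E\operatorname{miss}(\pi)-3\zeta.
$$

It remains to collect data that cover the leaves of *one* good plan.

**Observe-first strategy.** For an integer $0\le s\le L$:

1. At each node of depth below $s$, estimate agent 1's action distribution from the first $r$ observed visits. Use the uniform distribution if there are fewer visits.
2. Independently for each such node $x$, draw one action $f(x)$ from the estimate. Keep these draws fixed.
3. In every practice episode, follow $f$ for $s$ stages and then play uniformly at random.
4. Deploy $\hat\pi$.

Following a reference policy for a prefix and exploring afterwards is also the structure of the HOOVI algorithm of Xie et al. (2021). The saving here comes from step 2, which removes the AI's own branching from the prefix.

**Practice-first strategy.** Let $S_N=\sum_{j=1}^N1/j\le1+\ln N$.

1. Independently at each node, rank the actions uniformly at random. Keep the rankings fixed.
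2. In every practice episode, play the action of rank $j$ with probability $1/(jS_N)$ during the first $L$ stages.
3. Add the observed episodes to the data, and deploy $\hat\pi$.

**Theorem 3.8.** *Under Assumption 3.5, the excess regret is at most $\eta$ in each of the following cases.*

*(a) The observe-first strategy is used with*

$$
K\ge\Lambda N^{2s}\qquad\text{and}\qquad M\ge\Lambda N^{2L-s}.
$$

*The condition on $K$ can be dropped if $s=0$, and the condition on $M$ can be dropped if $s=L$.*

*(b) The practice-first strategy is used with*

$$
KM\ge \zeta^{-1}\Lambda^2(2S_N)^LN^{3L}.
$$

Taking $s=\lceil 2L/3\rceil$ in (a) gives a total of $N^{4L/3}$ episodes up to polynomial factors, for every $N\ge2$.

**Proof sketch:** In (a), freezing the imitation preserves its expected value, and leaves only $|\Theta|N^{2L-s}$ leaves to explore. In (b), we couple the population's choices to the rankings, so that an action chosen with probability $y$ has expected rank at most $1+Ny$ when it is chosen. A choice that is rare in the observations is then frequent in practice. The full proofs of this theorem and both lemmas are in supplementary section A.

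### 3.3 Lower Bounds for Cooperation with Practice

**Handshakes with decoys.** Our population labels the histories of length at most $H$ with 0 or 1. The partner plays uniformly for $H$ stages, and reveals its type only if the resulting history has label 1. Members know the labels, and always stay on histories with label 1.

The first $s$ stages accept every handshake action, which scatters the observed episodes. In later stages, a history with label 1 has a few acceptable actions. A history with label 0 usually has none, but occasionally has many. We arrange that these two cases cannot be distinguished without testing a sizable fraction of the actions. Testing one action means solving the same problem one stage later, and the partner's random move divides the learner's visits among about $N$ copies of that problem. Each such stage therefore costs nearly a factor $N^2$.

For an integer $1\le H\le L-2$, put

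$$
n=N-6,\quad \beta=\frac{L-H-1}{L},\quad q=\frac{\beta}{20H},\quad k=\Big\lceil\log_2\frac{(5n^2)^H}{q}\Big\rceil,\quad c=\frac{q}{330k^2}.
$$

**Theorem 3.9.** *Suppose that $n\ge330k^3/q^2$. For every $\epsilon\in(0,1]$ and $T>L$, there are a class of games with $N$ actions and three types, and a type distribution $\mu$, with the following property. Let $0\le s\le H-1$ be an integer, and let*

$$
M\le c^{H+1}n^{2H-1-s}.
$$

*Take either*

*(a) an observe-first learner with $K\le qn^{2s}$, or*

*(b) a practice-first learner with $K\le qn^{H-1+s}$.*

*Then some population consisting of a single strategy satisfies Assumption 3.5 with $\delta=0$ and forces $R\ge\beta/6$.*

Since $\beta\ge1/L$, the condition on $n$ holds once $N/\log^3N$ exceeds a constant multiple of $L^7$. Also, $1/c=O(L^4\log^2N)$. Choosing $H=L-2$ gives regret at least $1/(6L)$. Choosing $H$ to be a fixed fraction of $L$ gives constant regret.

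**Proof sketch:** Matching moments hides the label of a node from a learner that tests few of its actions. A simulation argument propagates this up the tree. Practice therefore reveals essentially no more routes to success than it would in a tree whose root has label 0, where even a fully informed player rarely succeeds. The observed episodes cover too few histories to help. The full proof is in supplementary section B.

Fix a constant $\Theta_0\ge3$. Call a budget $(K,M)$ *sufficient* for $(N,L,\eta)$ if the following holds for all $\delta,\epsilon>0$, all $T>L$, and every class of games with $N$ actions and at most $\Theta_0$ types. Some learner with this budget has excess regret at most $\eta$ for every $\mu$ and every population satisfying Assumption 3.5.

**Corollary 3.10.** *Let $L\to\infty$, $\log N/\log L\to\infty$ and $\eta\to0$, with $\eta\ge1/N$. Fix $\kappa,\lambda\ge0$, and let $K=\lfloor N^{\kappa L}\rfloor$ and $M=\lfloor N^{\lambda L}\rfloor$. For all large $L$:*

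*(a) For observe-first learners, the budget is sufficient if $\kappa>2$ or $\kappa+2\lambda>4$. It is insufficient if $\kappa<2$ and $\kappa+2\lambda<4$.*

*(b) For practice-first learners, the budget is sufficient if $\max\{\kappa,\lambda\}>2$ or $\kappa+\lambda>3$. It is insufficient if $\max\{\kappa,\lambda\}<2$ and $\kappa+\lambda<3$.*

*The least sufficient total $K+M$ is $N^{(4/3+o(1))L}$ in case (a), $N^{(3/2+o(1))L}$ in case (b), and $N^{(2+o(1))L}$ with either source alone.*

The calculation is in supplementary section C.

## 4 Conclusion

When the action set is large, as it is if actions are utterances, practice lowers the worst-case exponent of learning to cooperate from $2$ to $4/3$, and no learner lowers it further. If all practice must come first, the best exponent is $3/2$. In this model, imitation serves to choose one successful way of behaving, on which practice can then be concentrated.

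Our strategies use the partner's type as feedback during training, and are tabular, so they take exponential time. We have not determined the optimal exponents when $N$ is fixed and $L$ grows. The $N^{4L/3}$ upper bound still holds there, but our lower bound does not apply.

---

# Supplementary Material

## A Proofs of the Upper Bounds

For a node $x=(\theta_1,h_t)$ with ancestors $x_0,\dots,x_{t-1}$, and a plan $\pi$, write

$$
\pi(x)=\prod_{j=1}^t\pi(a_j\mid x_{j-1}),\qquad p(x)=\sum_{\theta_2}\mu(\theta_1,\theta_2)\,\mathbb E_{\pi'\sim\rho}\prod_{j=1}^t\pi'(b_j\mid\theta_2,h_{j-1}).
$$

The plan reaches $x$ with probability $p(x)\pi(x)$. The factor $\pi(x)$ cancels on conditioning. Hence, given $x$, the laws of $\theta_2$ and of the partner's next action do not depend on the plan. We ignore nodes with $p(x)=0$.

At depths below $L$, let $\pi_\rho(\cdot\mid x)$ be the conditional law of agent 1's next action in an observed episode that reaches $x$. Choose it arbitrarily if that event has probability zero. Members are drawn independently, so an observed episode reaches $x$ with probability $p(x)\pi_\rho(x)$.

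For each $\theta_1$ and each sequence $b_1,\dots,b_L$, the weights $\pi(x)$ of the corresponding leaves sum to one. Thus the leaf reached by any plan satisfies

$$
\Pr\nolimits_\pi\Big(p(x)<\frac{\zeta}{|\Theta|N^L}\Big)\le\zeta. \tag{2}
$$

Our parameters also satisfy $e^{-r/4}\le\zeta$. By (1), if independent, identically distributed episodes visit a node at least $2r$ times in expectation, they visit it fewer than $r$ times with probability at most $\zeta$.

### A.1 Proof of Lemma 3.6

The AI plays $\hat a$ in the last $T-L$ stages, and payoffs are nonnegative. By consistency, with probability at least $1-\delta$ the partner's total payoff is at least $(T-L)U(\hat a,\theta_2)-\epsilon T$. Its expected average payoff is therefore at least $J(\pi)-L/T-\epsilon-\delta$.

In an observed episode, compatibility gives

$$
J(\pi_\rho)=\mathbb E\frac1L\sum_{t\le L}U(a_t,\theta_2)\ge\mathbb E\frac1L\sum_{t\le L}G(b_t,a_t;\theta_2)\ge\mathbb Ev(\boldsymbol\theta)-\epsilon-\delta .
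$$

The two bounds together prove the lemma. ∎

### A.2 Proof of Lemma 3.7

Each successive sample used for an estimate at $x$ has the same conditional law given the past. These samples are therefore independent and identically distributed, if we extend the sequence by fresh samples when there are fewer than $r$ visits.

By Hoeffding's inequality and a union bound over subsets of $\mathcal A$, an estimated action distribution has total variation error above $\gamma$ with probability at most $2^Ne^{-2r\gamma^2}$. The same bound holds for the largest error among the $N$ means at a leaf, since $2N\le2^N$. There are at most $2|\Theta|N^{2L}$ nodes. Each has at most two estimates, counting that of $\pi_\rho(\cdot\mid x)$ in the observe-first strategy. So, with probability at least $1-\zeta$, every estimate based on $r$ visits has error at most $\gamma$. Call this event $\mathcal E$.

Let $J^\circ(\pi)$ be the value of $\pi$ when unknown leaves pay zero. Let $\hat J(\pi)$ be its estimated value, averaged over the true law of $\theta_1$. Every descendant of an unknown node is unknown, so both continuation values vanish at unknown nodes. On $\mathcal E$, backward induction shows that they differ by at most $(L-t+1)\gamma\le\zeta$ at depth $t$. This holds for all plans simultaneously. Since $\hat\pi$ maximizes the estimated value for each $\theta_1$,

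$$
J(\hat\pi)\ge J^\circ(\hat\pi)\ge\hat J(\hat\pi)-\zeta\ge\hat J(\pi)-\zeta\ge J^\circ(\pi)-2\zeta\ge J(\pi)-\operatorname{miss}(\pi)-2\zeta .
$$

The complement of $\mathcal E$ costs at most a further $\zeta$ in expectation. ∎

### A.3 Proof of Theorem 3.8

By Lemma 3.6, it suffices to show that $\mathbb EJ(\hat\pi)\ge J(\pi_\rho)-9\zeta$.

**Part (a).** Suppose that $K\ge\Lambda N^{2s}$. The nodes of depth $s$ with $p(x)\pi_\rho(x)<\zeta/(|\Theta|N^{2s})$ have total probability at most $\zeta$ under $\pi_\rho$. Every other node of that depth has at least $2r$ observed visits in expectation. Hence

$$
\Pr(\pi_\rho\text{ reaches a depth-}s\text{ node with fewer than }r\text{ observed visits})\le2\zeta. \tag{3}
$$

If $s=L$, apply Lemma 3.7 to $\pi_\rho$. No practice is needed in this case.

In general, let $\tilde\pi$ use the estimates from step 1 at depths below $s$, and $\pi_\rho$ from then on. On $\mathcal E$, we can couple $\tilde\pi$ with $\pi_\rho$ so that they separate with probability at most $\gamma$ at each node with at least $r$ observed visits. By (3),

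$$
\mathbb EJ(\tilde\pi)\ge J(\pi_\rho)-\zeta-s\gamma-2\zeta\ge J(\pi_\rho)-4\zeta.
$$

If $s=0$, then $\tilde\pi=\pi_\rho$, so this holds without any observations.

Let $\pi_f$ follow $f$ for $s$ stages and $\pi_\rho$ afterwards. The draws $f(x)$ are independent, and no episode visits a node twice. Averaging $J(\pi_f)$ over these draws therefore gives $J(\tilde\pi)$.

Now condition on the observations and on $f$. A leaf $x$ that $\pi_f$ can reach is visited in each practice episode with probability $p(x)N^{-(L-s)}$. If $p(x)\ge\zeta/(|\Theta|N^L)$, its expected number of practice visits is at least $2r$. By (2), $\mathbb E\operatorname{miss}(\pi_f)\le2\zeta$. Lemma 3.7, applied to $\pi_f$, gives a total loss of at most $9\zeta$.

**Part (b).** We use the exponential-clock coupling of Li and El Gamal (2018). The rank estimate below is a finite case of the Poisson matching lemma (Li and Anantharam, 2021).

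Give each pair $(x,a)$ an independent exponential variable $C_{x,a}$ of mean one. Generate the ranking at $x$ by sorting these variables in increasing order. For the analysis only, define

$$
f(x)=\arg\min_a\frac{C_{x,a}}{\pi_\rho(a\mid x)}
$$

at depths below $L$, where a zero denominator gives $+\infty$. Then $f(x)$ has law $\pi_\rho(\cdot\mid x)$, independently across nodes. The minimum is exponential with mean one and is independent of $f(x)$. Let $\pi_f$ follow $f$ and commit as $\pi_\rho$ does, so that $\mathbb EJ(\pi_f)=J(\pi_\rho)$.

Condition on $f(x)=a$ and on the minimum being $y$. Then $C_{x,a}=y\pi_\rho(a\mid x)$. Each other variable $C_{x,a'}$ equals $y\pi_\rho(a'\mid x)$ plus an exponential variable of mean one. It is thus smaller than $C_{x,a}$ with probability at most $y\pi_\rho(a\mid x)$. Averaging over $y$ gives

$$
\mathbb E[\operatorname{rank}_x(a)\mid f(x)=a]\le1+N\pi_\rho(a\mid x). \tag{4}
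$$

Let $\xi$ be the practice policy, so that $1/\xi(x)=S_N^L\prod_t\operatorname{rank}_{x_{t-1}}(a_t)$ at a leaf $x$. Let $X$ be the leaf reached by $\pi_f$ in a fresh episode. Averaged over the clocks, $\Pr(X=x)=p(x)\pi_\rho(x)$. Independence across nodes and (4) give

$$
\mathbb E\frac1{\pi_\rho(X)\xi(X)}\le S_N^L\sum_{\text{leaves }x}p(x)\prod_{t=1}^L\big(1+N\pi_\rho(a_t\mid x_{t-1})\big)=(2NS_N)^L .
$$

The equality holds because $(1+N\pi_\rho(\cdot\mid x))/(2N)$ is an action distribution at every node.

By Markov's inequality and (2), with probability at least $1-2\zeta$ we have both

$$
\pi_\rho(X)\xi(X)\ge\frac{\zeta}{(2NS_N)^L}\qquad\text{and}\qquad p(X)\ge\frac{\zeta}{|\Theta|N^L}.
$$

Condition on clocks and a leaf $X$ for which these inequalities hold. The expected numbers of observed visits and of practice visits to $X$ then have product

$$
Kp(X)\pi_\rho(X)\cdot Mp(X)\xi(X)\ge\frac{KM\zeta^3}{|\Theta|^2(2S_N)^LN^{3L}}\ge4r^2 .
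$$

One of the two is at least $2r$, so $X$ is unknown with conditional probability at most $\zeta$. Thus $\mathbb E\operatorname{miss}(\pi_f)\le3\zeta$, and Lemma 3.7 gives a total loss of at most $6\zeta$. ∎

## B Proof of Theorem 3.9

Set $m=\lfloor qn/(55k^2)\rfloor$ and $\ell=\lfloor n/2\rfloor$. The definition of $k$ and the hypothesis on $n$ give

$$
(5n^2)^H2^{-k}\le q,\qquad m\ge6k,\qquad \frac{5k^3}{qn}\le q,\qquad \sqrt{\frac{\ln n}{2n}}\le q,\qquad \frac{qn}3\ge k. \tag{5}
$$

The *view* of a procedure consists of its own randomness and everything it observes. Distances between views are total variation distances between their laws.

### B.1 Hiding one label

The next lemma is a bounded-indistinguishability statement for the OR function (cf. Bogdanov et al., 2016). It uses priors with matching moments, as in support-size estimation (e.g., Wu and Yang, 2019). The choice of interpolation points is adapted from Špalek (2008).

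**Lemma B.1.** *There are laws $Q_0,Q_1$ on $\{0,1\}^n$ with the following properties.*

1. *Each draws a parameter $u\le q$ and then $n$ independent Bernoulli$(u)$ coordinates.*
2. *$Q_0(0^n)\ge1-q$ and $Q_1(0^n)\le e^{-k}$.*
3. *A procedure that adaptively reads at most $m$ coordinates has views within $2^{-k}$ under the two laws.*

*Proof.* Let $y_0=1$ and $y_j=5j^2/q$ for $1\le j\le k$. For every polynomial $P$ of degree at most $k$, Lagrange interpolation gives

$$
P(0)=\sum_{j=0}^k\omega_jP(y_j),\qquad \omega_j=\prod_{i\ne j}\frac{y_i}{y_i-y_j}.
$$

We have $\omega_0>0$. For $j\ge1$,

$$
|\omega_j|=\frac1{y_j-1}\prod_{\substack{1\le i\le k\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac1{y_j-1}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac{2}{y_j-1}\le\frac{q}{2j^2}.
$$

Hence $\omega^-=\sum_{\omega_j<0}|\omega_j|\le q$.

Let $\nu_1$ put mass $\omega_j/(1+\omega^-)$ on each $y_j$ with $\omega_j>0$. Let $\nu_0$ put mass $1/(1+\omega^-)$ on $0$, and mass $|\omega_j|/(1+\omega^-)$ on each $y_j$ with $\omega_j<0$. The interpolation identity shows that these are probability distributions with equal moments up to degree $k$.

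Define $Q_z$ by drawing $y\sim\nu_z$ and setting $u=ky/n$. Then $u\le\bar u:=5k^3/(qn)\le q$. Under $Q_0$, we have $u=0$ with probability at least $1-q$. Under $Q_1$, we always have $u\ge k/n$. This proves properties 1 and 2.

For property 3, we may assume that the procedure reads exactly $m$ distinct coordinates. Given $u$, its answers are independent Bernoulli$(u)$ variables, whichever coordinates it chooses. An answer string with $i$ ones has probability $\mathbb E[u^i(1-u)^{m-i}]$.

Expand these polynomials in powers of $u$. Over all strings, the absolute values of the coefficients of $u^j$ sum to $\binom mj2^j$. The terms with $j\le k$ agree under the two laws. The distance is therefore at most

$$
\sum_{j>k}\binom mj(2\bar u)^j\le\sum_{j>k}\Big(\frac{2em\bar u}{k}\Big)^j\le2^{-k},
$$

because $2em\bar u/k\le10e/55<1/2$. ∎

### B.2 The labeled tree

Let $B$ be a set of $n$ actions. In the rest of this section, a node is a history in $(B\times B)^t$ with $t\le H$, and a leaf is a node of depth $H$.

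Starting from a label at the root, we generate labels downwards, using independent randomness at each node. At a node $x$ of depth $t<H$ with label $z$:

- if $t<s$, all $n$ actions receive label $z$;
- if $t\ge s$, the vector of action labels is drawn from $Q_z$.

Every child $(x,a,b)$ inherits the label of the action $a$.

A *descent* from a node repeatedly chooses $a\in B$ and then observes a fresh uniform $b\in B$. When it reaches a leaf, it is told the label of that leaf.

For a set $\mathcal S$ of nodes, let $\operatorname{reach}(\mathcal S)$ be the largest probability with which a descent from the root can pass through $\mathcal S$. This quantity is monotone and subadditive in $\mathcal S$. A single node of depth $t$ has reach $n^{-t}$.

**Lemma B.2.** *If the root has label 0, the set of leaves with label 1 has expected reach at most $2qH$.*

*Proof.* Consider a player who knows all the labels and starts at a node of depth $t$ with label 0. Let $V_t$ be the expectation of its optimal probability of reaching a leaf with label 1. Then $V_H=0$.

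With probability at least $1-q$, every action at the node has label 0. Given this event, the optimal probability is the maximum of $n$ averages. Each average has $n$ independent terms in $[0,1]$ with mean $V_{t+1}$. By Hoeffding's lemma, the expected maximum is at most $V_{t+1}+\sqrt{\ln n/(2n)}$. By (5), $V_t\le V_{t+1}+2q$. ∎

Define budgets by $F_{H-1}=m$ and

$$
F_t=\begin{cases}m\ell F_{t+1},& s\le t\le H-2,\\ \ell F_{t+1},& t<s.\end{cases}
$$

Then $F_0=\ell^sF_s=m^{H-s}\ell^{H-1}$. Since $m\ge3cn$, $\ell\ge n/3$ and $3c\le1$, we have $F_0\ge c^Hn^{2H-1-s}$. As $c\le q$, the hypothesis on $M$ implies

$$
M\le qF_0. \tag{6}
$$

Consider adaptive procedures that make at most $F_t$ descents from a node of depth $t$. Let $\alpha_t$ be the largest distance between the views of such a procedure when that node has label 0 and when it has label 1.

A *lazy copy* of the subtree at a node of depth $t$ behaves as follows. It answers the first $F_t$ descents from an independent subtree whose root has label 0. If a further descent begins, it reads the true label $z$ of the node. It then draws a subtree with root label $z$, conditioned on the leaf labels already reported, and answers all later descents from that subtree. If the conditioning event has probability zero, it uses an arbitrary subtree.

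**Lemma B.3.** *Suppose that a procedure makes any number of descents into $j$ independent subtrees, rooted at depth $t$ with given labels. Replacing all of them by lazy copies changes its view by at most $j\alpha_t$.*

*Proof.* Replace the subtrees one at a time, treating the others as part of the procedure. Stop just before descent number $F_t+1$ into the subtree being replaced, or at termination if there is no such descent. The stopped views have the same law if the true label is 0, and are within $\alpha_t$ if it is 1.

Given the stopped view, the true subtree has its prior law conditioned on the reported leaf labels. This is the law from which the lazy copy draws. The two processes thus continue in the same way from any stopped view that is possible for the true subtree, so the distance does not increase. ∎

**Lemma B.4.** *For $0\le t\le H-1$, we have $n^{2t}\alpha_t\le q$.*

*Proof.* A descent from depth $H-1$ reads one action label. So $\alpha_{H-1}\le2^{-k}$ by Lemma B.1.

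Now let $t\le H-2$, and consider at most $F_t$ descents from a node $x$ of depth $t$. Condition on the action labels at $x$, and replace the $n^2$ child subtrees by lazy copies. For either label of $x$, Lemma B.3 shows that this changes the view by at most $n^2\alpha_{t+1}$. The new process reads the label of an action $a$ only when some child $(x,a,b)$ receives more than $F_{t+1}$ descents.

Fix $a$ and $b$. Among the first $\ell F_{t+1}$ descents that begin with $a$, the number that continue with $b$ is dominated by a binomial variable of mean at most $F_{t+1}/2$. By (1) and (5), it exceeds $F_{t+1}$ with probability at most $e^{-F_{t+1}/6}\le2^{-k}$.

So, except with probability $n^22^{-k}$, every action whose label is read has been used more than $\ell F_{t+1}$ times. By the definition of $F_t$, this means that no label is read if $t<s$, and fewer than $m$ are read if $t\ge s$.

Stop the process if it is about to read more labels than this. If $t<s$, the stopped view does not depend on the label of $x$. If $t\ge s$, the two stopped views are within $2^{-k}$ by Lemma B.1. Consequently,

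$$
\alpha_t\le2n^2\alpha_{t+1}+2n^22^{-k}+2^{-k}.
$$

By induction, $\alpha_t\le(5n^2)^{H-1-t}2^{-k}$. The claim follows from (5). ∎

### B.3 The game and the population

The actions are those of $B$, together with $\mathsf d_\sigma,\mathsf e_\sigma,\mathsf g_\sigma$ for $\sigma\in\{-1,+1\}$. Put $w(\mathsf e_\sigma)=\sigma\beta$ and $w(\mathsf g_\sigma)=\sigma$, with $w=0$ on all other actions. There are two *user* types $\sigma=\pm1$ and one *helper* type $\star$. Their payoffs are

$$
G(b,a;\sigma)=\mathbf 1\big[b\in B\cup\{\mathsf d_\sigma\}\big]\,\frac{2+\sigma w(a)}3,
$$

$$
G(a,b;\star)=\epsilon\,\mathbf 1\big[(a,b)\in\{(\mathsf e_{+1},\mathsf d_{+1}),(\mathsf e_{-1},\mathsf d_{-1})\}\big].
$$

Under $\mu$, agent 1 is a helper and agent 2 is a uniformly random user.

A user's best responses are always exactly the actions in $B\cup\{\mathsf d_\sigma\}$. For the joint type $(\star,\sigma)$, the profile $(\mathsf e_\sigma,\mathsf d_\sigma)$ is an equilibrium with payoffs $(\epsilon,(2+\beta)/3)$. It gives the helper its largest possible payoff, so it is a PONE. In any equilibrium that gives the user less, the helper does not play $\mathsf e_\sigma$ with certainty, and so receives less than $\epsilon$. Such an equilibrium is strictly worse for both agents. Therefore

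$$
v(\star,\sigma)=\frac{2+\beta}3.
$$

Fix $b_0\in B$ and a labeled tree $Z$ whose root has label 1. The population consists of the following strategy, which reads any action outside $B$ in the first $H$ stages as $b_0$.

- **As a user of type $\sigma$,** it plays uniformly on $B$ for $H$ stages, treating its own moves as the $b$'s of the tree. If the leaf has label 1, it plays $\mathsf d_\sigma$ from then on. Otherwise it plays $b_0$ from then on.
- **As a helper,** it treats its own moves as the $a$'s. For $H$ stages it plays a uniformly random action with label 1, or a uniformly random action of $B$ if there is none. It plays $b_0$ at stage $H+1$. If its partner plays some $\mathsf d_\sigma$ at that stage, it plays $\mathsf g_\sigma$ from then on. Otherwise it continues with $b_0$.

This strategy is $(0,\epsilon,T)$-consistent. A user always plays a best response, and a helper's payoffs lie in $[0,\epsilon]$.

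Call $Z$ *proper* if every non-leaf node with label 1 has an action with label 1. By Lemma B.1 and (5), a random tree fails to be proper with probability at most $n^{2H}e^{-k}\le q$.

If $Z$ is proper, the strategy is $(0,\epsilon,L)$-compatible with itself. There are three cases.

- A helper and a user, in either order, reach a leaf with label 1. The user receives $2/3$ for $H+1$ stages and $1$ afterwards, which averages to $(2+\beta)/3$ over $L$ stages. The helper is within $\epsilon$ of its payoff in $(\mathsf e_\sigma,\mathsf d_\sigma)$.
- Two users receive $2/3$ at every stage, as they do in every equilibrium.
- Two helpers are within $\epsilon$ of every possible payoff.

Say that the AI *wins* if its test episode reaches a leaf with label 1. The first $H$ stages are independent of the user's type. If the AI does not win, the rest of the play is independent of that type too, and the user's conditional expected payoff is $2/3$ per stage. Hence, for every $Z$,

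$$
R\ge\frac{\beta-\Pr(\text{win}\mid Z)}3. \tag{7}
$$

### B.4 The probability of winning

Draw $Z$ at random with root label 1, without conditioning on properness. A practice episode can be simulated from one descent and an independent sign $\sigma$. We therefore treat practice as $M$ descents from the root.

Put $t_*=s$ in case (a), and $t_*=H-1$ in case (b). In both cases $t_*\ge s$ and $K\le qn^{t_*+s}$. Define two sets of nodes:

- $\mathcal O$ consists of the nodes of depth $t_*$ visited by observed episodes.
- $\mathcal W$ consists of the nodes of depth $H-1$ from which a practice descent reached a leaf with label 1.

**Winning outside these sets.** Generate in advance all node labels down to depth $H-1$, together with the Bernoulli parameters at that depth. Generate the last action labels only when they are read. An observed episode reads all these labels at its node of depth $H-1$, while a descent reads one.

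Suppose that the test episode avoids $\mathcal O\cup\mathcal W$. The label of its action at stage $H$ was then either read in practice and found to be 0, or has never been read. In the second case it equals 1 with probability at most $q$. The partner's first $H$ moves in the test episode are fresh and uniform, so

$$
\Pr(\text{win})\le q+\mathbb E\operatorname{reach}(\mathcal O\cup\mathcal W). \tag{8}
$$

**The observed episodes.** If $t_*=0$, then $K\le q<1$ and $\mathcal O$ is empty. Otherwise, fix a node $x$ of depth $t_*-1$ and an action $a$. The helper's first $s$ moves are uniform, as are all the user's handshake moves. Given $Z$, an observed episode therefore passes through $(x,a)$ with probability at most $n^{-s-(t_*-1)}$. The expected number of such episodes is at most $qn$.

By (1), (5) and a union bound, every such pair is used fewer than $2qn$ times, except with probability $n^{2H}e^{-qn/3}\le q$. When this holds, at most a fraction $2q$ of the children of any pair $(x,a)$ lie in $\mathcal O$. Thus

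$$
\mathbb E\operatorname{reach}(\mathcal O)\le3q. \tag{9}
$$

**Practice in case (b).** The set $\mathcal W$ is determined by the view of at most $F_0$ descents, made with no other information about $Z$. At each node of $\mathcal W$, some action leads with certainty to a leaf with label 1. If the root had label 0, Lemma B.2 would therefore give $\mathbb E\operatorname{reach}(\mathcal W)\le2qH$. By Lemma B.4, changing the root label changes this expectation by at most $q$. Hence

$$
\mathbb E\operatorname{reach}(\mathcal W)\le2qH+q. \tag{10}
$$

**Practice in case (a).** The first $s$ stages of the observed episodes are independent of $Z$. Condition on these stages, on the subtrees rooted in $\mathcal O$, and on the rest of the observed episodes. The subtrees at the other nodes of depth $s$ remain independent, each with its prior law for root label 1.

Let $\mathcal Y$ be the set of these other nodes that receive more than $F_s$ practice descents. By (6),

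$$
\operatorname{reach}(\mathcal Y)\le\frac{M}{F_s}\,n^{-s}\le q. \tag{11}
$$

Let $\mathcal W'$ be the part of $\mathcal W$ outside the subtrees rooted in $\mathcal O\cup\mathcal Y$. It is determined by the learner's view. Replace all the depth-$s$ subtrees outside $\mathcal O$ by lazy copies. By Lemmas B.3 and B.4, this changes $\mathbb E\operatorname{reach}(\mathcal W')$ by at most $n^{2s}\alpha_s\le q$.

After the replacement, every success that contributes to $\mathcal W'$ occurs in one of the independent label-0 subtrees used by the lazy copies. Add independent label-0 subtrees at the nodes of $\mathcal O$. Labels are simply inherited during the first $s$ stages, so these subtrees together have the law of a full tree with root label 0. Lemma B.2 now gives, for the original process,

$$
\mathbb E\operatorname{reach}(\mathcal W')\le2qH+q. \tag{12}
$$

Every descent through $\mathcal O\cup\mathcal W$ passes through $\mathcal O$, $\mathcal Y$ or $\mathcal W'$.

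**Completing the proof.** In both cases, (8)–(12) and subadditivity give

$$
\Pr(\text{win})\le(2H+6)q\le8Hq=\frac{2\beta}5.
$$

The tree is proper with probability at least $1-q\ge19/20$. Some proper $Z$ therefore has

$$
\Pr(\text{win}\mid Z)\le\frac{20}{19}\cdot\frac{2\beta}5<\frac\beta2.
$$

Its population satisfies Assumption 3.5 with $\delta=0$, and (7) gives $R\ge\beta/6$. ∎

## C Proof of Corollary 3.10

**Sufficiency.** In the stated regime, $\Lambda$ and $1/\zeta$ are $N^{O(1)}$, and $(2S_N)^L=N^{o(L)}$.

If $\kappa>2$ or $\lambda>2$, use Theorem 3.8(a) with $s=L$ or $s=0$, respectively. Only one source is then needed, so the order is irrelevant.

If $\kappa,\lambda\le2$ and $\kappa+2\lambda>4$, choose $\varphi$ with $2-\lambda<\varphi<\kappa/2$, and use Theorem 3.8(a) with $s=\lfloor\varphi L\rfloor$.

If $\kappa+\lambda>3$, use Theorem 3.8(b).

**Insufficiency.** Take $H=L-1-\lceil7\eta L\rceil$. Then $H=(1-o(1))L$, $H\le L-2$ and $\beta\ge\max\{7\eta,1/L\}$. The quantities $k$, $1/q$ and $1/c$ are all $N^{o(1)}$. So the hypothesis on $n$ in Theorem 3.9 eventually holds, and $c^{H+1}=N^{-o(L)}$.

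Fix $\varphi\in(0,1)$ and put $s=\lfloor\varphi L\rfloor$. For large $L$, Theorem 3.9(a) applies if $\kappa<2\varphi$ and $\lambda<2-\varphi$. Such a $\varphi$ exists whenever $\kappa<2$ and $\kappa+2\lambda<4$.

Likewise, Theorem 3.9(b) applies if $\kappa<1+\varphi$ and $\lambda<2-\varphi$. Such a $\varphi$ exists whenever $\max\{\kappa,\lambda\}<2$ and $\kappa+\lambda<3$.

In either case $R\ge7\eta/6$. Choosing $\delta$, $\epsilon$ and $T$ with $2\delta+2\epsilon+L/T<\eta/6$ makes the excess regret larger than $\eta$.

**Totals.** The infimum of $\max\{\kappa,\lambda\}$ over the sufficient region is $4/3$ in case (a), $3/2$ in case (b), and $2$ on either axis. Every budget with a smaller maximum lies in the corresponding insufficient region. ∎
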